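# A short error analysis of a corrected gradient-based sampling approach for dimension reduction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stoyanov and Webster state that, for a bounded quantity of interest, their gradient sampling algorithm reduces the projection error in excess of a tolerance at a linear, dimension-independent rate. We show that this theorem is false as printed, and we give a short proof of a corrected version for bounded, continuously differentiable quantities on convex domains. There are two corrections. Each sample is tested by comparing two function values, and the bound carries a computable factor that accounts for the selection of the subspace. With a stopping rule that absorbs this factor, the mean and variance of the excess error obey the printed bounds, with the number of over-samples replaced by a prescribed parameter. The proof uses only a geometric waiting time and a union bound. Examples show that neither correction can be omitted.

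# Introduction

Models with uncertain coefficients often have too many random inputs for quadrature or polynomial approximation to be affordable. If the quantity of interest (QoI) varies mostly along a few directions, one can restrict it to their span, the *active* subspace. When that subspace is found by sampling, the question is how many samples justify neglecting the other directions.

One line of work takes the leading eigenvectors of the second moment matrix of the gradient. Poincaré inequalities then control the approximation error [4, 11], and matrix concentration controls the sampling error [5, 7]. These results require assumptions on the input distribution and on the size of the gradient.

Stoyanov and Webster [10] assume only that the QoI is continuously differentiable and bounded by $M$ on a convex domain. Their algorithm tests a candidate subspace against sampled gradients and counts the *over-samples*, which agree with the candidate but were not used to build it. Their main result, [10, Theorem 3], asserts that after $d$ over-samples the error in excess of the tolerance has mean at most $M/(d+1)$ and variance at most $M^2/(d+1)^2$.

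That statement is false, so we do not prove it as printed. Its proof has two gaps. First, the gradient at a sample does not control the change of the QoI between the sample and its projection. Second, a subspace selected for agreeing with the samples is not independent of them. Each gap leads to a counterexample.

The contribution of this note is a corrected theorem with a short, self-contained proof. We keep the assumptions on the QoI and the input distribution, and we allow any rule for building subspaces. We replace the pointwise gradient test by the integrated condition [10, (2.2)], which compares two function values. The linear rate then holds up to a factor $1+\log c_k$, where $c_k$ is recorded by the algorithm. The bound holds at all iterations simultaneously, and its constants do not involve the dimension.

The probabilistic ideas are classical. Testing successive candidates on fresh samples, with summable failure probabilities, appears in Angluin [2]. The version closest to ours is the sequential validation of Oishi [9] and Alamo, Tempo, Luque and Ramirez [1]. The union bound over subsets of the sample is the compression argument of Littlestone and Warmuth [8]; see also [6]. Cartis, Liang, Massart and Otemissov [3, Example 3.3] use a bump function to show that all sampled gradients can vanish, and our first counterexample is of that kind. No result from these works is needed in the proofs.

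In §1 we fix the notation, and in §2 we bound the error of one subspace. The algorithm and the main theorem are in §3. The counterexamples and lower bounds are in §4. All references to [10] concern the 2014 report; we have not checked the full text of the journal version.

# 1 Problem setting

Let $\Gamma\subset\mathbb R^N$ be convex, and let $\rho$ be a probability density that vanishes outside $\Gamma$ and whose support contains $\Gamma$. The QoI is a continuously differentiable function $Q\in L^1_\rho(\Gamma)$. We fix a tolerance $\epsilon\ge0$ and an auxiliary probability density $g$ on $\mathbb R^N$.

The sampling results assume that
$$|Q(y)|\le M\qquad\text{for all } y\in\Gamma. \tag{1.1}$$
This is equivalent to the hypothesis of [10, Theorem 3], namely $|\int_GQ\rho|\le M\int_G\rho$ for all measurable $G$. Indeed, if (1.1) fails at a point, then by continuity that hypothesis fails on a small neighborhood of the point. The converse is immediate.

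## 1.1 Active and passive subspaces

Let $\Lambda\subset\mathbb R^N$ be an active subspace, $\Lambda^\perp$ its passive complement, and $F_\Lambda$ the orthogonal projection onto $\Lambda$. For $y\in\Gamma$ choose a *base point*
$$b(y)=b_\Lambda(y)\in\Gamma\cap(y+\Lambda^\perp)$$
that depends on $y$ only through $F_\Lambda y$, and equals $F_\Lambda y$ whenever that point lies in $\Gamma$. The projected QoI of [10, (1.8)] is $\widehat Q(F_\Lambda y)=Q(b(y))$. The projection error is
$$e(\Lambda)=\left|\int_\Gamma\big(Q(y)-Q(b(y))\big)\rho(y)\,dy\right|. \tag{1.2}$$
As in [10], this does not include the error of evaluating the reduced integral. All choices of base points and subspaces are assumed to be jointly measurable. We write $x_+=\max(x,0)$ and set $0\cdot\infty=0$.

# 2 The Gradient and the Error

We say that $y\in\Gamma$ *passes* $\Lambda$ if it satisfies the *endpoint test*
$$|Q(y)-Q(b(y))|\,\rho(y)\le\epsilon g(y). \tag{2.1}$$
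Let $p(\Lambda)$ be the probability that a sample from $\rho$ fails this test. Part (i) below is [10, Theorem 1]. Part (ii) links the error to sampling.

**Theorem 1 (Gradient bound)** *The estimate*
$$e(\Lambda)\le\int_\Gamma|Q(y)-Q(b(y))|\,\rho(y)\,dy\le\epsilon+R$$
*holds in each of the following cases.*

*(i) With $R=0$, if one of the quantities*
$$|Q(v+w)-Q(v)|,\qquad\Big|\int_0^1\langle\nabla Q(v+sw),w\rangle\,ds\Big|,\qquad\max_{0\le s\le1}|\langle\nabla Q(v+sw),w\rangle|,$$
*multiplied by $\rho(v+w)$, is at most $\epsilon g(v+w)$ whenever $v,v+w\in\Gamma$ and $w\in\Lambda^\perp$.*

*(ii) With $R=2Mp(\Lambda)$, if (1.1) holds.*

**Proof.** The points that pass contribute at most $\epsilon\int g=\epsilon$ to the integral. In case (ii), the other points contribute at most $2Mp(\Lambda)$. In case (i), the first two quantities are equal and are bounded by the third. Taking $v=b(y)$ and $w=y-b(y)$ therefore shows that every point passes. □

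**Remark 1 (The pointwise test)** The algorithm in [10] uses a different test, [10, (2.6)]. It accepts a sample $y$ if
$$|\langle\nabla Q(y),w\rangle|\,\rho(v+w)\le\epsilon g(v+w) \tag{2.2}$$
for all $v\in\Gamma$ and $w\in\Lambda^\perp$ such that $y=v+tw$ for some $0<t<1$. Part (ii) is false if $p(\Lambda)$ is defined by this test; see Example 1.

# 3 The sampling approach and error analysis

Let $y_1,y_2,\dots$ be independent samples from $\rho$. Let $J$ be any fixed map from finite lists of samples to subspaces, with $J(\emptyset)=\{0\}$. One choice is the span of the gradients at those samples.

The algorithm records a subspace $\Lambda_k$, a number $d_k$ of over-samples, and a *label* $c_k$. It has two versions, and one is chosen in advance.

**Algorithm 1 (Approximate the active subspace)** Start from $\Lambda_0=\{0\}$, $d_0=0$, $c_0=1$. For $k=1,2,\dots$, apply (2.1) to $y_k$ and $\Lambda_{k-1}$.

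If $y_k$ passes, keep the subspace and the label, and set $d_k=d_{k-1}+1$. Otherwise, update as follows.

* **(A) Reuse.** Choose $T\subset\{1,\dots,k\}$ such that every $y_i$ with $i\le k$ and $i\notin T$ passes $J((y_i)_{i\in T})$. Set
$$\Lambda_k=J((y_i)_{i\in T}),\qquad d_k=k-|T|,\qquad c_k=\prod_{i\in T}(i+1).$$
* **(B) Restart.** Compute $\Lambda_k$ from $y_1,\dots,y_k$ by any rule. Set $d_k=0$ and $c_k=c_{k-1}+1$.

We regard the algorithm as running indefinitely, and write $e_k=e(\Lambda_k)$. In (A), $\log c_k\le|T|\log(k+1)$. In (B), $c_k-1$ is the number of updates so far.

The *original algorithm* of [10] is version (A) with the test (2.2), where $T$ is a smallest set whose subspace is accepted by all $k$ samples. For that algorithm, [10, Theorem 3] asserts that under (1.1), if $k\ge n$ and $e_k>\epsilon$, then
$$\mathbb E[e_k-\epsilon]\le\frac M{d_k+1},\qquad\operatorname{Var}[e_k-\epsilon]\le\frac{M^2}{(d_k+1)^2}. \tag{3.1}$$
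Here $n\le N$ is the least dimension of a subspace for which (2.2) holds everywhere. The calculation in [10] treats the proviso $e_k>\epsilon$ as taking a positive part, so we state our results for $(e_k-\epsilon)_+$.

The next theorem takes the place of [10, Theorem 2], whose constants are unspecified. Its idea is that a subspace with failure probability $p$ survives about $1/p$ tests.

**Theorem 2 (Probability of failure)** *For either version of Algorithm 1 there is a random variable $Z\ge0$, with $\mathbb P(Z>x)\le\exp(-x)$ for all $x\ge0$, such that*
$$d_k\,p(\Lambda_k)\le Z+\log(2c_k^2)\qquad\text{for all }k. \tag{3.2}$$
*In particular, under (1.1), with probability at least $1-\exp(-x)$,*
$$d_k(e_k-\epsilon)\le2M\big(x+\log(2c_k^2)\big)\qquad\text{for all }k.$$

**Proof.** Suppose that a subspace with failure probability $p$ is tested on independent samples that are also independent of it. Let $W$ be the number of passes before the first failure. Given the subspace, $W\ge m$ has probability $(1-p)^m\le\exp(-pm)$. Hence
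$$\mathbb P(pW>t)\le\exp(-t),\qquad t\ge0. \tag{3.3}$$

We apply this to every candidate that the algorithm could hold.

* In (A), each finite set $T\subset\{1,2,\dots\}$ gives the candidate $J((y_i)_{i\in T})$, with label $c=\prod_{i\in T}(i+1)$. Test it on the samples with indices outside $T$, in increasing order.
* In (B), the $c$-th subspace has label $c$. If it is ever created, test it on the subsequent samples. Its creation time is a stopping time, so these samples are fresh.

In both versions the labels satisfy $\sum c^{-2}\le2$, where the sum is over all candidates. In (B) the sum is at most $\pi^2/6$. In (A) it equals
$$\prod_{i\ge1}\big(1+(i+1)^{-2}\big)\le\exp(\pi^2/6-1)<2.$$

Let $Z$ be the supremum of $\big(pW-\log(2c^2)\big)_+$ over the candidates. By (3.3) and a union bound,
$$\mathbb P(Z>x)\le\sum\frac{\exp(-x)}{2c^2}\le\exp(-x).$$
At step $k$, the subspace $\Lambda_k$ is a candidate with label $c_k$ and $W\ge d_k$. This proves (3.2). The last assertion follows from Theorem 1(ii). □

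**Theorem 3 (Distribution of the error)** *Assume (1.1), and run either version of Algorithm 1 with the endpoint test. Then*
$$(e_k-\epsilon)_+\le X\,\frac{1+\log c_k}{d_k+1}\qquad\text{for all }k, \tag{3.4}$$
*where the random variable $X$ satisfies $\mathbb E[X]\le6M$ and $\mathbb E[X^2]\le40M^2$.*

*Moreover, fix $d\ge0$, and let $\tau$ be any almost surely finite random index such that*
$$d_\tau+1\ge7(d+1)(1+\log c_\tau). \tag{3.5}$$
*Then*
$$\mathbb E\big[(e_\tau-\epsilon)_+\big]\le\frac M{d+1},\qquad\operatorname{Var}\big[(e_\tau-\epsilon)_+\big]\le\frac{M^2}{(d+1)^2}. \tag{3.6}$$

**Proof.** Adding $p(\Lambda_k)\le1$ to (3.2) gives
$$(d_k+1)\,p(\Lambda_k)\le Z+2+2\log c_k\le(2+Z)(1+\log c_k).$$
By Theorem 1(ii), (3.4) holds with $X=2M(2+Z)$. The tail bound for $Z$ gives $\mathbb E[Z]\le1$ and $\mathbb E[Z^2]\le2$, and the two moment bounds follow.

Under (3.5) we have $(e_\tau-\epsilon)_+\le X/(7(d+1))$. Since $6\le7$ and $40\le49$, this proves (3.6). □

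For a natural update rule, (3.5) is always reached, and the total number of samples is at most linear in $d$.

**Corollary 1 (True dimension)** *Assume (1.1), and let $n_0=\dim\operatorname{span}\{\nabla Q(y):y\in\Gamma\}$. In version (B), update by*
$$\Lambda_k=\Lambda_{k-1}+\operatorname{span}\{G_k\},\qquad G_k=\int_0^1\nabla Q\big(b+s(y_k-b)\big)\,ds,\qquad b=b_{\Lambda_{k-1}}(y_k).$$
*Then the first index $\tau$ satisfying (3.5) obeys (3.6), and*
$$\dim\Lambda_\tau\le n_0,\qquad\tau\le7(d+1)(n_0+1)\big(1+\log(n_0+1)\big).$$

**Proof.** At a failure, $\langle G_k,y_k-b\rangle=Q(y_k)-Q(b)\ne0$, while $y_k-b\perp\Lambda_{k-1}$. Thus $G_k\notin\Lambda_{k-1}$. Each update adds one dimension inside the span of the gradients, so $c_k=1+\dim\Lambda_k\le n_0+1$. Each of these at most $n_0+1$ candidates either fails or reaches (3.5) within $7(d+1)(1+\log(n_0+1))$ samples. □

**Remark 2 (A single candidate)** Fix $\Lambda$ and test it on $d\ge1$ samples. Under (1.1),
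$$\mathbb E\big[(e(\Lambda)-\epsilon)_+\mathbf 1_{\{\text{all pass}\}}\big]\le2M\max_{0\le p\le1}p(1-p)^d=\frac{2M}{(d+1)(1+1/d)^d}\le\frac M{d+1}.$$
This is essentially the calculation in [10]. It is valid for the endpoint test and one candidate.

**Remark 3 (One gradient per sample)** A gradient test is available under stronger assumptions. Suppose that $\|\nabla Q\|\le L$ and $\operatorname{diam}\Gamma\le D$. Draw with each $y$ an independent $s$, uniform on $[0,1]$, and accept the pair if
$$\big|\langle\nabla Q(b(y)+s(y-b(y))),\,y-b(y)\rangle\big|\,\rho(y)\le\epsilon g(y).$$
The inner product is bounded by $LD$, and its average over $s$ is $Q(y)-Q(b(y))$. Splitting the integral as in Theorem 1 gives $e(\Lambda)\le\epsilon+LD\,p(\Lambda)$, where $p(\Lambda)$ now refers to this test. Theorems 2 and 3 then hold with $M$ replaced by $LD/2$, by the same proofs.

# 4 Examples

Both examples satisfy (1.1) with $M=1$.

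## 4.1 Failure of the pointwise test

**Example 1 (The printed bounds are false)** Let $\Gamma=[-1,1]^N$, let $g=\rho$ be uniform, and let $0\le\epsilon\le1/4$. Run the original algorithm on the continuously differentiable function
$$Q(y)=\big(1-\|y\|^2/\delta^2\big)_+^2 .$$

*(a) The mean.* Take $\delta=1/2$, $N\ge4$ and $N\le k\le2^{N-2}$. In particular, $k\ge n$. Both $Q$ and $\nabla Q$ vanish outside a ball of probability at most $2^{-N}$.

With probability at least $3/4$, all $k$ sampled gradients are zero and satisfy (2.2). In that event $\Lambda_k=\{0\}$, $d_k=k$, and
$$e_k=Q(0)-\mathbb E[Q]\ge15/16.$$
Consequently,
$$\mathbb E[e_k-\epsilon]\ge\frac34\cdot\frac{15}{16}-\frac14=\frac{29}{64}>\frac1{k+1}.$$
Taking a positive part, or conditioning on $e_k>\epsilon$, can only increase the left side. Conditioning on $d_k=k$ gives $e_k-\epsilon\ge11/16$, since that event forces $\Lambda_k=\{0\}$.

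The first bound in (3.1) thus fails under each of these readings. The error stays of order one for exponentially many samples, although $\|\nabla Q\|\le8$ for every $N$.

*(b) The variance.* Take $N=1$, $k\ge8$ and $\delta=1/k$. An interior sample fails (2.2) for $\Lambda=\{0\}$ exactly when $2|Q'(y)|>\epsilon$. This happens for $\delta/4\le|y|\le3\delta/4$, and never for $|y|\ge\delta$. Its probability therefore lies in $[\delta/2,\delta]$.

It follows that no failure occurs in $k$ steps with probability $q\in[1/4,\exp(-1/2)]$, and then $e_k=1-\mathbb E[Q]\ge7/8$. Otherwise $\Lambda_k=\mathbb R$, $e_k=0$ and $d_k=k-1$. Hence
$$\operatorname{Var}[e_k-\epsilon]\ge\operatorname{Var}\big[(e_k-\epsilon)_+\big]\ge q(1-q)\Big(\frac58\Big)^2\ge\frac{75}{1024}>\frac1{k^2}\ge\frac1{(d_k+1)^2}.$$

## 4.2 The cost of selecting the subspace

**Example 2 (The label cannot be dropped)** We now use the endpoint test. Let
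$$\Gamma=\Big\{y\in\mathbb R^N:\ y^{(i)}\ge0,\ \sum_iy^{(i)}\le1\Big\},\qquad Q(y)=\sum_{i=1}^N\big(2y^{(i)}-1\big)_+^2,$$
where $y^{(i)}$ is the $i$-th coordinate. The corners $C_i=\{y\in\Gamma:y^{(i)}>1/2\}$ are disjoint. On $C_i$ the gradient is a positive multiple of the $i$-th coordinate vector, and outside the corners it is zero.

Given $0<\delta<1/N$, choose a bounded density $\rho$, positive on $\Gamma$, such that each $C_i$ has mass $\delta$ and $\mathbb E[Q\mid C_i]=1/2$. A piecewise constant density suffices, because $Q-1/2$ takes both signs on $C_i$. Let $g$ be uniform on $\Gamma\setminus\bigcup_iC_i$.

If $\Lambda$ is spanned by the coordinate vectors with indices in $S$, then $b(y)=F_\Lambda y$. A sample fails exactly when it lies in a corner $C_i$ with $i\notin S$. For every $\epsilon$, therefore,
$$p(\Lambda)=(N-|S|)\,\delta,\qquad e(\Lambda)=p(\Lambda)/2. \tag{4.1}$$

*(a) Reuse.* Let $J$ be the span of the sampled gradients, and choose $T$ smallest so that all samples pass, as in [10]. Then $S$ indexes the corners visited so far, and $|T|=|S|\le N$.

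Take $k\ge2N$ and $\delta=1/k$. Then $d_k\ge k/2$, and
$$\mathbb E[e_k]=\tfrac12N\delta(1-\delta)^k\ge\frac N{8k}.$$
For $\epsilon\le N/(16k)$ we obtain
$$\mathbb E\big[(d_k+1)(e_k-\epsilon)_+\big]\ge N/32.$$
So changing the test alone does not give a dimension-independent constant in (3.1). Since $\log c_k\le N\log(k+1)$, the estimate (3.4) is attained here up to a factor of order $\log(k+1)$.

*(b) Restart.* Use the update of Corollary 1, which here adds one index to $S$ at each failure. Let $N=2m$ with $m\ge2$, and fix an integer $d\ge\log m$. Put
$$t=1-m^{-1/d}\ge\frac{\log m}{2d},\qquad\delta=t/N.$$
Stop at the first index $\sigma$ with $d_\sigma=d$, ignoring the label.

By (4.1), each of the first $m$ candidates has failure probability in $[t/2,t]$. Once created, it passes $d$ consecutive samples with probability at least $(1-t)^d=1/m$. The algorithm therefore stops at one of these candidates with probability at least $1-(1-1/m)^m\ge1/2$, and then $e_\sigma\ge t/4$. For $\epsilon\le(\log m)/(16d)$ this yields
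$$\mathbb E\big[(e_\sigma-\epsilon)_+\big]\ge\frac{\log m}{32\,d}.$$
Since $c_\sigma\le2m+1$, the factor $1+\log c_k$ in (3.4) has the optimal order for version (B).

# 5 Conclusions

The bounds of [10, Theorem 3] do not hold for the original algorithm, and replacing its test is not enough to restore them. For a bounded, continuously differentiable QoI on a convex domain, the endpoint test gives a linear rate in the number of over-samples, with the additional factor $1+\log c_k$. The stopping rule (3.5) absorbs this factor and recovers the printed mean and variance bounds in terms of its parameter $d$.

For the restart version, the additional factor is optimal up to a constant. For the reuse version, our upper and lower bounds differ by a factor of order $\log(k+1)$, and we have not closed that gap.
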